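\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\n}{\mathbf n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\mathrm e}

\title{Choosing the equations of a decentralized gradient algorithm\\ without knowing the network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gradient algorithm of Anderson, Mou, Morse and Helmke, $n$ agents on an undirected graph solve a consistent linear system, each knowing only some of the equations. We ask how much extra storage is needed if the equations must be handed out before the graph is known. Suppose that $m$ is much larger than $\log n$, and give each agent $(4+o(1))m$ independent standard Gaussian equations, this number being less than the number of unknowns. We prove that with high probability, on all weighted undirected graphs simultaneously, the algorithm is then at least as fast as with the best $m$ equations per agent designed for the graph. The constant $4$ is optimal for Gaussian equations, and for all equations whose row spaces cover every direction equally. No choice of equations works for all $n$ with a constant below $\e/(\e-2)\approx3.78$. We also determine the limiting rate of Gaussian equations on any fixed graph, when the numbers of equations and unknowns grow in proportion.
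\end{abstract}

\section{Introduction}

A linear equation can be solved by a differential equation whose steady state is the answer. Anderson, Mou, Morse and Helmke \cite{AMMH} gave a decentralized flow of this kind. Each agent keeps its estimate on the solution set of its own equation, and moves within that set towards its neighbors. They proved exponential convergence for a nonsingular system, and bounded the rate from above by the algebraic connectivity of the graph. They also proposed giving several rows to each agent, and observed that the tradeoff between storage and speed was not understood.

This paper concerns an aspect of that tradeoff. The same solution can be described by many collections of equations, and the rate depends on how the collection fits the graph. But the graph is usually dictated by communication constraints. It may be unknown when the equations are distributed, and it may change afterwards. Is there one collection which is fast on every graph, and how much storage does it need in order to compete with a collection designed for the graph at hand?

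Earlier estimates of the rate take the equations as given. The discrete-time algorithm is analysed in \cite{MLM}, the flow on general networks in \cite{SAH}, and the influence of topology in \cite{CGML}. With a central coordinator, the rate is governed by the sum of the projections onto the agents' row spaces \cite{ALAH}, and its dependence on the angles between these spaces is studied in \cite{VPBA}. Coding has been used to protect iterative solvers against slow processors \cite{YGK}. The idea that random linear combinations can replace knowledge of a network is familiar from network coding \cite{Ho}, where only linear independence is at stake. We know of no earlier comparison, valid on all graphs, between the rate of one fixed system and that of the best system.

We show that random equations are competitive on every weighted undirected graph at four times the storage, up to a correction which is negligible when each agent holds many more than $\log n$ equations. The main tool is deterministic. It extends the subadditivity of electrical conductance to constraints given by noncommuting projections, with constant one. It allows us to turn a slowly decaying error of the random system into one for any competitor, without lengthening the distance between any two agents. The graph plays no part in this construction, which is why one choice of equations serves for all graphs.

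Section 2 formulates the problem and states the main result and a converse. Both are proved in Section 3. Section 4 identifies the limiting rate of random equations, and Section 5 records what is left open.

\section{Formulating the comparison between systems}

Let $\n=\{1,\dots,n\}$, with $n\ge2$. A \emph{system} in $d$ unknowns is a list $A=(A_1,\dots,A_n)$ of real matrices, each with $d$ columns and rank less than $d$. Agent $i$ knows the equations $A_ix=b_i$, and we suppose that all the equations have a common solution $x^*$. Let $P_i$ be the orthogonal projection onto $\ker A_i$. The network has weights $w_{ij}=w_{ji}\ge0$ and Laplacian $L$. With grouped rows and weighted edges, the algorithm of \cite{AMMH} is
\begin{equation}\label{flow}
\dot x_i=-P_i\sum_j w_{ij}(x_i-x_j),\qquad A_ix_i(0)=b_i,\qquad i\in\n.
\end{equation}
For a list $v=(v_1,\dots,v_n)$ of vectors, put
\[
E_L(v)=\sum_{i<j}w_{ij}\|v_i-v_j\|^2 .
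\]
The errors $v_i=x_i-x^*$ remain in $\ker A_i$, evolve under a symmetric linear operator on the product of these kernels, and satisfy
\begin{equation}\label{decay}
\frac{d}{dt}\sum_i\|v_i\|^2=-2E_L(v).
\end{equation}
The rate of convergence to $x^*$ is therefore
\begin{equation}\label{rho}
\rho(L,A)=\min\Big\{E_L(v):\ A_iv_i=0\ (i\in\n),\ \sum_i\|v_i\|^2=1\Big\}.
\end{equation}
It is positive when the graph is connected and the solution is unique. We also apply $E_L$ to lists of matrices, using the Frobenius norm. Applying \eqref{rho} to each column gives
\begin{equation}\label{columns}
E_L(X)\ge\rho(L,A)\sum_i\|X_i\|_F^2\qquad\text{if }A_iX_i=0\text{ for all }i.
\end{equation}

A designer who knows the graph, and may give $m_i$ arbitrary equations to agent $i$, can at best obtain
\[
\rho^*(L)=\sup\{\rho(L,B):\ B\text{ is a system in $d$ unknowns with }\rank B_i\le m_i\}.
\]
Our main result compares this benchmark with a single random system that uses about $r$ times as much storage. For $r>1$ define
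\[
\gamma(r)=\min\{1,(\sqrt r-1)^2\}.
\]

\begin{thm}\label{main}
Let $r>1$ and $\varepsilon,\delta\in(0,1)$. Suppose the integers $m_i\ge0$ and $p_i<d$ satisfy
\begin{equation}\label{size}
\sqrt{p_i}\ge(1+\varepsilon)\sqrt{rm_i}+\frac{10}{\varepsilon}\sqrt{\log(4n/\delta)},\qquad i\in\n.
\end{equation}
Let the entries of the matrices $A_i\in\R^{p_i\times d}$ be independent standard Gaussian variables. With probability at least $1-\delta$,
\[
\rho(L,A)\ge\gamma(r)\,\rho^*(L)
\]
holds simultaneously for all weighted undirected graphs on $\n$.
\end{thm}

Since $\gamma(4)=1$, no speed is lost with $p_i=(4+o(1))m_i$, provided $m_i/\log(n/\delta)\to\infty$. We shall see in Section 4 that $\gamma(r)$ cannot be increased for any $r\in(1,4]$.

To use the theorem on a prescribed square equation, one hands out random combinations of its rows. This costs at most the square of the condition number in the rate. The network may also vary with time.

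\begin{cor}\label{given}
Let $C\in\R^{d\times d}$ be nonsingular, let $Cx^*=c$, and give agent $i$ the equations $A_iCx=A_ic$. On the event in Theorem \ref{main}, for all piecewise continuous symmetric nonnegative weights, the flow \eqref{flow} for these equations satisfies
\[
\sum_i\|x_i(t)-x^*\|^2\le
\exp\Big(-\frac{2\gamma(r)}{\|C\|^2\|C^{-1}\|^2}\int_0^t\rho^*(L(s))\,ds\Big)\sum_i\|x_i(0)-x^*\|^2 .
\]
\end{cor}

One might hope to reduce the constant $4$ by choosing the equations carefully. There is little room for this.

\begin{thm}\label{converse}
Let $1<r\le4$ and $\eta>0$. There are integers $n,N>4$, depending only on $r$ and $\eta$, with the following property. Let $m\ge1$ and $d=Nm$. Let $A$ be any system with $\rank A_i\le rm$, and let $\beta$ be the largest eigenvalue of
\[
M=\frac{N}{rn}\sum_i(I-P_i).
\]
Then there are a connected weighted graph and a system $B$ with $m$ equations per agent such that $\rho(L,B)\ge1$ and
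\begin{equation}\label{convbound}
\rho(L,A)\le\eta+\min\Big\{\beta(\sqrt r-1)^2,\ \frac1{1+2\e-\e^2+\e^2/r}\Big\}.
\end{equation}
\end{thm}

Note that $\tr M\le d$. Call a system \emph{balanced} if $M$ is a multiple of the identity. Then $\beta\le1$, so no balanced system has a better guarantee for all $n$ than $\gamma(r)$. The second bound in \eqref{convbound} needs no such assumption, and is less than one when $r<\e/(\e-2)=3.784\ldots$.

\section{Proof of Main Results}

We begin with an outline of the proof of Theorem \ref{main}. Choose a unit vector in each of the random kernels. We shall show that these vectors can always be mapped into the unit ball of $\R^n$, without increasing distances, so that the image of the $i$th vector has a large $i$th coordinate. The next lemma maps any such configuration into the kernels of an arbitrary competitor.

We write $s(j)$ for the $j$th coordinate of a vector $s$. We use repeatedly the identity
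\begin{equation}\label{polar}
\|f\xi-f'\xi'\|^2=(f-f')^2+ff'\|\xi-\xi'\|^2
\end{equation}
for unit vectors $\xi,\xi'$ and scalars $f,f'\ge0$.

\begin{lem}\label{transfer}
Let $B$ be a system with $\rank B_i\le m_i$, and let $r>1$. Suppose $s_1,\dots,s_n\in\R^n$ satisfy
\begin{equation}\label{caps}
\|s_i\|\le1,\qquad s_i(i)\ge\sqrt{rm_i/d}.
\end{equation}
Then there are matrices $U_i\in\R^{d\times d}$ with $B_iU_i=0$, $\|U_i\|_F=1$, and
\[
\|U_i-U_j\|_F\le\frac{\|s_i-s_j\|}{\sqrt r-1},\qquad i,j\in\n.
\]
\end{lem}

The proof rests on an inequality for an auxiliary electrical network. Add a vertex $0$, and put a positive weight $c_{ab}$ on each pair of distinct vertices in $\{0,\dots,n\}$. Let $E_c$ be the corresponding energy, and let
\[
\kappa_i=\min\{E_c(h):\ h\in\R^{n+1},\ h_0=1,\ h_i=0\}
\]
be the effective conductance between $0$ and $i$. Call a list $X_0,\dots,X_n$ of $d\times d$ matrices \emph{admissible} if $X_0=I$ and $B_iX_i=0$ for $i\in\n$.

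\begin{lem}\label{subadd}
If $\rank B_i\le m_i$ for all $i$, some admissible list satisfies $E_c(X)\le\sum_im_i\kappa_i$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{subadd}]
Under the sole constraint $X_0=I$, the least energy is zero. We impose the other constraints in turn, and show that the $i$th raises the minimum by at most $m_i\kappa_i$.

For $z,v\in\R^d$, let $q(z,v)$ be the least energy of a list of vectors $y_0,\dots,y_n$ with $y_0=v$, $y_i=z$, and $B_ay_a=0$ for $1\le a<i$. This is a quadratic form, say
\[
q(z,v)=z^\top Hz-2z^\top Jv+v^\top H'v
\]
with $H,H'$ symmetric. Dropping the constraints $B_ay_a=0$ shows that $q(z,0)\ge\kappa_i\|z\|^2$. Hence $H\succeq\kappa_iI$.

We claim that $\|J\|\le\kappa_i$. Let $\|v\|=1$, and let $y$ attain $q(0,v)$. For $a\ne0,i$, the vector $y_a$ is the weighted mean of the other vectors, or an orthogonal projection of that mean. So $\|y_a\|$ is at most the weighted mean of the other norms. By the maximum principle, $\|y_a\|\le h_a$, where $h$ is the harmonic function attaining $\kappa_i$. Changing $y_i$ alone gives, for every $z$,
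\[
q(z,v)\le q(0,v)-2z^\top\sum_{a\ne i}c_{ia}y_a+\|z\|^2\sum_{a\ne i}c_{ia}.
\]
The terms linear in $z$ must agree. Thus $Jv=\sum_{a\ne i}c_{ia}y_a$, and
\[
\|Jv\|\le\sum_{a\ne i}c_{ia}h_a=\kappa_i,
\]
the last sum being the current that flows into $i$ under a unit voltage.

Under the first $i-1$ constraints, the least energy of a list of matrices with $X_0=I$ and $X_i=Z$ exceeds its minimum over $Z$ by
\[
\|H^{1/2}Z-H^{-1/2}J\|_F^2 .
\]
The condition $B_iZ=0$ says that the columns of $H^{1/2}Z$ lie in a certain subspace of codimension at most $m_i$. If $\Pi$ projects onto the orthogonal complement of that subspace, the condition raises the minimum by
\[
\|\Pi H^{-1/2}J\|_F^2\le m_i\|H^{-1/2}J\|^2\le m_i\kappa_i.\qedhere
\]
\end{proof}

We now pass from an inequality for all weights to an inequality for each pair of vertices. This use of duality is standard in the theory of Lipschitz extensions; see \cite{Ball}.

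\begin{proof}[Proof of Lemma \ref{transfer}]
Put $s_0=0$. For any positive weights $c$, considering the coordinates separately gives
\begin{equation}\label{allweights}
\frac dr E_c(s)\ge\frac dr\sum_i\kappa_is_i(i)^2\ge\sum_im_i\kappa_i\ge\min_{X\text{ admissible}}E_c(X).
\end{equation}
Let $\mathcal D$ be the set of arrays $(D_{ab})_{a<b}$ for which some admissible $X$ satisfies $\|X_a-X_b\|_F^2\le D_{ab}$ for all $a<b$. This set is convex, and increasing an entry does not leave it. It is closed because $X_0$ is fixed.

Suppose that the array $(\frac dr\|s_a-s_b\|^2)$ is not in $\mathcal D$. Strict separation gives nonnegative weights $c$ with $\frac drE_c(s)<\inf_XE_c(X)$. This inequality persists when a small positive number is added to every weight, contradicting \eqref{allweights}. Some admissible list therefore satisfies
\[
\|X_a-X_b\|_F\le\sqrt{d/r}\,\|s_a-s_b\|\qquad\text{for all }a,b.
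\]
Taking $b=0$ gives $\|X_i\|_F\ge\sqrt d-\sqrt{d/r}>0$. Set $U_i=X_i/\|X_i\|_F$. By \eqref{polar},
\[
\|U_i-U_j\|_F\le\frac{\|X_i-X_j\|_F}{\sqrt d-\sqrt{d/r}}\le\frac{\|s_i-s_j\|}{\sqrt r-1}.\qedhere
\]
\end{proof}

For the random kernels we need two known facts. First, let $G$ be a $k\times d$ standard Gaussian matrix. Then $\|G\|>\sqrt d+\sqrt k+u$ has probability at most $\e^{-u^2/2}$. If $k\le d$, the same is true of $\sigma_{\min}(G)<\sqrt d-\sqrt k-u$ \cite{DS}.

Second, Gordon's inequality \cite{Gordon85} concerns centered Gaussian arrays $(F_{ab})$ and $(F'_{ab})$ with equal variances. If $\EE F_{ab}F_{a'b'}\ge\EE F'_{ab}F'_{a'b'}$ for all indices, with equality when $a=a'$, then
\[
\PP\big(\min_a\max_bF_{ab}\ge u\big)\ge\PP\big(\min_a\max_bF'_{ab}\ge u\big)
\]
for every $u$. By approximation it also holds for continuous processes on compact index sets. The next lemma is Gordon's argument from \cite{Gordon88}, applied to several independent matrices; compare \cite{ABGVH}.

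Let $\mathcal S$ be the set of lists $\xi=(\xi_1,\dots,\xi_n)$ of unit vectors in $\R^d$. Let $G$ be an $n\times d$ standard Gaussian matrix with rows $g_i^\top$.

\begin{lem}\label{gordon}
Let $A_i\in\R^{p_i\times d}$ be independent standard Gaussian matrices, let $u\ge1$, and let $\mathcal K\subset\mathcal S$ be closed and nonrandom. Let $\mathcal A$ be the event that $\mathcal K$ contains every $\xi\in\mathcal S$ with $A_i\xi_i=0$ for all $i$. Let $\mathcal C$ be the event that $\mathcal K$ contains every $\xi\in\mathcal S$ with $g_i^\top\xi_i\ge\sqrt{p_i}-3u$ for all $i$. Then
\[
\PP(\mathcal A)\ge\PP(\mathcal C)-2n\e^{-u^2/2}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{gordon}]
Fix a nonempty compact set $\mathcal B\subset\mathcal S\setminus\mathcal K$. Take further independent standard Gaussians $\omega_i\in\R$ and $h_i\in\R^{p_i}$. For $\xi\in\mathcal B$, $i\in\n$ and a unit vector $z\in\R^{p_i}$, put
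\[
F_{\xi,(i,z)}=z^\top A_i\xi_i+\omega_i,\qquad F'_{\xi,(i,z)}=h_i^\top z-g_i^\top\xi_i .
\]
Entries belonging to different agents are uncorrelated in both arrays. For the same agent, the covariance in $F$ exceeds that in $F'$ by $(1-z^\top z')(1-\xi_i^\top\xi_i')$. This is nonnegative and vanishes when $\xi=\xi'$. Hence
\[
\PP\Big(\min_{\xi\in\mathcal B}\max_i(\|A_i\xi_i\|+\omega_i)\ge u\Big)\ge
\PP\Big(\min_{\xi\in\mathcal B}\max_i(\|h_i\|-g_i^\top\xi_i)\ge u\Big).
\]
The event on the right occurs if $\mathcal C$ does and all $\|h_i\|\ge\sqrt{p_i}-2u$. If the event on the left occurs and all $\omega_i<u$, then no $\xi\in\mathcal B$ has $A_i\xi_i=0$ for all $i$. Each of these $2n$ side conditions fails with probability at most $\e^{-u^2/2}$. To finish, exhaust $\mathcal S\setminus\mathcal K$ by an increasing sequence of compact sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
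Let $\mathcal K$ consist of those $\xi\in\mathcal S$ for which there are $s_i$ satisfying \eqref{caps} and $\|s_i-s_j\|\le\|\xi_i-\xi_j\|$ for all $i,j$. It is closed by compactness. Put $u=\sqrt{2\log(4n/\delta)}$, so that $n\e^{-u^2/2}=\delta/4$.

For $S\subset\n$, let $G_S$ be formed from the rows of $G$ indexed by $S$. The inequalities
\begin{equation}\label{rip}
\|G_S\|\le\sqrt d+2u\sqrt{|S|},\qquad S\subset\n,
\end{equation}
all hold except with probability at most $\sum_{k\ge1}\binom nk\e^{-ku^2/2}\le\e^{\delta/4}-1\le\delta/2$. We show that they imply the event $\mathcal C$.

Set $\tau=2u(1+1/\varepsilon)$, and define a map $\Phi$ from the unit ball of $\R^d$ to $\R^n$ by
\[
\Phi(x)(j)=\frac{(g_j^\top x-\tau)_+}{(1+\varepsilon)\sqrt d}.
\]
If $\|x\|\le1$ and $S=\{j:g_j^\top x>\tau\}$, then $\tau\sqrt{|S|}\le\|G_S\|$. Substituting in \eqref{rip} gives
\[
\|G_S\|\le\frac{\sqrt d}{1-2u/\tau}=(1+\varepsilon)\sqrt d .
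\]
Along any segment in the ball, $\Phi$ is thus piecewise affine with speed at most one. So $\Phi$ is $1$-Lipschitz, and $\Phi(0)=0$. Moreover $3u+\tau\le7u/\varepsilon$ and $7\sqrt2<10$. If $g_i^\top\xi_i\ge\sqrt{p_i}-3u$ for all $i$, it follows from \eqref{size} that $s_i=\Phi(\xi_i)$ satisfies \eqref{caps}. Hence $\mathcal C$ occurs, and Lemma \ref{gordon} gives $\PP(\mathcal A)\ge1-\delta$.

Suppose that $\mathcal A$ occurs. Take any graph and any system $B$ with $\rank B_i\le m_i$. Write a minimizer in \eqref{rho} as $v_i=f_i\xi_i$, where $f_i\ge0$ and $\xi_i$ is a unit vector in $\ker A_i$. This is possible even when $v_i=0$, since $p_i<d$. Then $\xi\in\mathcal K$. Lemma \ref{transfer} and \eqref{polar} supply matrices $U_i$ of unit Frobenius norm, with $B_iU_i=0$, such that
\begin{equation}\label{edgewise}
\gamma(r)\,\|f_iU_i-f_jU_j\|_F^2\le\|v_i-v_j\|^2\qquad\text{for all }i,j.
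\end{equation}
Multiply by $w_{ij}$, sum, and apply \eqref{columns} to $B$. Since $\sum_if_i^2=1$, we obtain $\gamma(r)\rho(L,B)\le\rho(L,A)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{given}]
The errors satisfy $A_iCv_i=0$. Therefore, at each time,
\[
\|C\|^2E_L(v)\ge E_L(Cv_1,\dots,Cv_n)\ge\rho(L,A)\,\|C^{-1}\|^{-2}\sum_i\|v_i\|^2 .
\]
Apply Theorem \ref{main} and integrate \eqref{decay}.
\end{proof}

For the converse we look for a group of agents whose equations are jointly poorly conditioned. We find it by removing one summand at a time from a resolvent, as in proofs of the Marchenko--Pastur law. Mourtada \cite{Mourtada} combines that device with concavity to obtain bounds valid for all distributions. Here it is applied along a nested family of subspaces.

\begin{proof}[Proof of Theorem \ref{converse}]
Take $N=K^2$ and $n=K^3$ with $K$ large. All implied constants depend only on $r$ and $\eta$. Put $Q_i=I-P_i$ and
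\[
\sigma=\min_{|S|=N}\lambda_{\min}\Big(\sum_{i\in S}Q_i\Big).
\]
Taking traces shows that $\sigma\le r<N$.

\emph{The graph.} Let $S$ attain the minimum, with unit eigenvector $v$. Divide the agents into cliques of size $N$ with unit weights, one of them being $S$. In each clique let $B$ distribute the $d$ rows of the identity matrix, $m$ to each agent. The Laplacian of a clique with one row and column deleted has least eigenvalue $1$, so $\rho(L,B)=1$.

For $A$, take $v_i=P_iv$ on $S$ and $v_i=0$ elsewhere. Then $\sum_i\|v_i\|^2=N-\sigma$ and $\sum_iv_i=(N-\sigma)v$, whence
\[
E_L(v_1,\dots,v_n)=N(N-\sigma)-(N-\sigma)^2=\sigma(N-\sigma).
\]
Joining the cliques by sufficiently light edges gives a connected graph with $\rho(L,B)\ge1$ and $\rho(L,A)\le\sigma+\eta/3$. It remains to show that $\lambda=\sigma-\eta/3$ is at most the minimum in \eqref{convbound} plus $O(1/K)$. We may suppose that $\lambda>0$.

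\emph{A resolvent inequality.} Let $0<\beta_1\le\dots\le\beta_d=\beta$ be the eigenvalues of $M$, and let $V_l$ be spanned by the first $l$ vectors of a corresponding orthonormal eigenbasis. Order the agents uniformly at random, and let $S_k$ be the sum of the first $k$ projections $Q_i$. For $k\ge N$, let $R_{l,k}$ be the inverse of the compression of $S_k-\lambda I$ to $V_l$, extended by zero on $V_l^\perp$. The formula
\[
z^\top R_{l,k}z=\max_{x\in V_l}\big(2z^\top x-x^\top(S_k-\lambda I)x\big)
\]
shows that $0\preceq R_{l-1,k}\preceq R_{l,k}\preceq(3/\eta)I$. Define
\[
\bar R_l=\frac1K\sum_{k=N}^{N+K-1}\EE R_{l,k},\qquad
\alpha_l=\frac{\tr\bar R_l}d,\qquad y_l=\frac{\tr M\bar R_l}d .
\]
Then $\alpha_0=y_0=0$. Since $\bar R_l-\bar R_{l-1}$ is positive semidefinite with range in $V_l$,
\begin{equation}\label{increments}
0\le y_l-y_{l-1}\le\beta_l(\alpha_l-\alpha_{l-1}).
\end{equation}

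Let $Q$ be the projection in position $k+1$. Exchangeability of the first $k+1$ agents gives
\[
l+\lambda\,\EE\tr R_{l,k+1}=\EE\tr S_{k+1}R_{l,k+1}=(k+1)\,\EE\tr QR_{l,k+1}.
\]
Now $\tr QR_{l,k+1}=\sum\nu/(1+\nu)$, summed over the nonzero eigenvalues $\nu$ of $R_{l,k}^{1/2}QR_{l,k}^{1/2}$. There are at most $rd/N$ of these, and concavity gives
\[
\frac{\nu}{1+\nu}\le\frac{y_l^2+\nu}{(1+y_l)^2}.
\]
Given the first $k$ agents, the conditional mean of $Q$ is at most $\frac{n}{n-k}\frac rNM$ in the semidefinite order. Consequently
\[
\frac ld+\frac\lambda d\,\EE\tr R_{l,k+1}\le
\frac{k+1}N\cdot\frac n{n-k}\cdot r\,\frac{y_l^2+d^{-1}\EE\tr MR_{l,k}}{(1+y_l)^2}.
\]
Average over $N\le k<N+K$. The product of the first two factors on the right is $1+O(1/K)$. Replacing $k+1$ by $k$ on the left changes the average by at most $3\lambda/(\eta K)$, because the difference telescopes. Hence there is a positive $\zeta=O(1/K)$ such that
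\begin{equation}\label{resolvent}
\frac ld+\lambda\alpha_l\le\frac{ry_l}{1+y_l}+\zeta,\qquad 1\le l\le d.
\end{equation}

\emph{The first bound.} Take $l=d$. We have $\alpha_d\ge y_d/\beta$ by \eqref{increments}, and $y_d\ge1/8$ by \eqref{resolvent} once $\zeta\le1/2$. Also $ry/(1+y)\le1+(\sqrt r-1)^2y$ for all $y\ge0$. Thus
\[
\lambda\le\beta\big((\sqrt r-1)^2+8\zeta\big).
\]
If $\beta(\sqrt r-1)^2\ge r$, the desired bound is immediate from $\lambda\le r$. Otherwise $\beta\zeta=O(1/K)$, and it follows from the last display.

\emph{The second bound.} Put $T=\lambda\e^2/r\le\e^2$, $a_l=(T-\beta_l)_+$ and $a_{d+1}=0$. Since $\tr M\le d$, we have $d^{-1}\sum_la_l\ge T-1$. Multiply \eqref{resolvent} by $a_l-a_{l+1}\ge0$, sum by parts, and use \eqref{increments}. This yields
\[
T-1\le T\zeta+\sum_{l=1}^d\int_{y_{l-1}}^{y_l}(T-\beta_l)_+\Big(\frac r{(1+y)^2}-\frac\lambda{\beta_l}\Big)\,dy .
\]
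For $y\ge\e-1$ the integrand is nonpositive. For smaller $y$, expanding the product and applying the arithmetic--geometric mean inequality bounds it by $\lambda(\e/(1+y)-1)^2$. The integral of this bound over $[0,\e-1]$ is $\lambda(\e^2-2\e-1)$. Therefore
\[
\lambda\,(1+2\e-\e^2+\e^2/r)\le1+\e^2\zeta .
\]
The coefficient of $\lambda$ is positive for $r\le4$, and the proof is complete.
\end{proof}

\begin{remark}
The construction with cliques applies whenever $d=Nm$ and $N\ge2$ divides $n$. It shows that rows must be mixed. If $n\ge2N$ and each agent holds at most half the rows of one nonsingular matrix, then some $N$ agents all miss the same row, so $\sigma=0$. It also shows that a correction growing with $n$ is needed in \eqref{size}. If $d$ and $m$ are fixed and $n\to\infty$, then by compactness some $N$ kernels contain nearly the same unit vector, so $\sigma\to0$.
\end{remark}

\section{Convergence rates}

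The configurations in Lemma \ref{transfer} turn out to determine the limiting rate of random equations exactly. For $\theta\in(0,1)^n$, define
\begin{equation}\label{mu}
\mu(L,\theta)=\min\Big\{E_L(y):\ y_i\in\R^n,\ y_i(i)\ge\sqrt{\theta_i}\,\|y_i\|,\ \sum_i\|y_i\|^2=1\Big\}.
\end{equation}
Each kernel in \eqref{rho} has been replaced by a circular cone about the agent's own coordinate axis. The entries of $y$ may be taken nonnegative. In the variables $y_i(j)^2$ the problem is then convex, since $(\sqrt a-\sqrt b)^2$ is a convex function of $(a,b)$.

Limits of extreme eigenvalues in such models are the subject of strong asymptotic freeness \cite{CM}, and variational formulas for spectral edges of free operators go back to Lehner \cite{Lehner}. Formula \eqref{mu} is of this type. We prove it directly, in a form that permits comparison with every deterministic system.

\begin{thm}\label{limit}
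Fix a weighted undirected graph and $\theta\in(0,1)^n$.
\begin{enumerate}
\item[(i)] If $A_i\in\R^{p_i\times d}$ are independent standard Gaussian matrices, $d\to\infty$ and $p_i/d\to\theta_i$, then $\rho(L,A)\to\mu(L,\theta)$ in probability.
\item[(ii)] For every $d$ and $r>1$, every system $B$ in $d$ unknowns with $\rank B_i\le\theta_id/r$ satisfies $\gamma(r)\rho(L,B)\le\mu(L,\theta)$.
\end{enumerate}
\end{thm}

\begin{proof}
Write a minimizer in \eqref{mu} as $y_i=f_is_i$, where $f_i\ge0$, $\|s_i\|=1$ and $s_i(i)\ge\sqrt{\theta_i}$. If $y_i=0$, take $s_i$ to be the $i$th coordinate vector. Lemma \ref{transfer} gives \eqref{edgewise} with $y$ in place of $v$, and (ii) follows.

\emph{Lower bound in (i).} Fix $\theta'$ with $0<\theta_i'<\theta_i$. Let $\mathcal K$ consist of those $\xi\in\mathcal S$ for which there are unit vectors $z_i\in\R^n$ with $z_i(i)\ge\sqrt{\theta_i'}$ and $\|z_i-z_j\|\le\|\xi_i-\xi_j\|$. We apply Lemma \ref{gordon} with $u=d^{1/4}$.

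Put $T=G/\|G\|$. The map $x\mapsto(Tx,(I-T^\top T)^{1/2}x)$ is an isometry. Replace its first coordinate and its last $d$ coordinates by their joint Euclidean norm, placed first. The resulting map into $\R^n$ preserves norms, is $1$-Lipschitz, and has each coordinate at least as large as that of $Tx$. With probability tending to one, $(\sqrt{p_i}-3u)/\|G\|\ge\sqrt{\theta_i'}$ for all $i$, and then $\mathcal C$ occurs. Hence $\PP(\mathcal A)\to1$. On $\mathcal A$, identity \eqref{polar} gives $\rho(L,A)\ge\mu(L,\theta')$. Finally $\mu(L,\theta')\to\mu(L,\theta)$ as $\theta'\uparrow\theta$, by compactness.

\emph{Upper bound in (i).} Put $\vartheta_i=s_i(i)^2\ge\theta_i$. Append independent Gaussian rows to $A_i$ to obtain $\tilde A_i$ with $(\vartheta_i+o(1))d$ rows, and let $W_i=\tilde A_i^\top\tilde A_i/d$.

We use the asymptotic freeness of independent Wishart matrices \cite{Voi,CS}, in its Fock space form \cite{NS}. Consider the Hilbert space with an orthonormal basis indexed by the finite words over $\n$. Let $\Omega$ be the empty word, and let $\ell_i$ prefix the letter $i$, so that $\ell_i^*\ell_j=\delta_{ij}I$. The operators
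\[
\mathsf W_i=(\ell_i-\sqrt{\vartheta_i}\,I)(\ell_i^*-\sqrt{\vartheta_i}\,I)
\]
are free, with the Marchenko--Pastur laws of means $\vartheta_i$. For every noncommutative polynomial $q$,
\begin{equation}\label{free}
d^{-1}\tr q(W_1,\dots,W_n)\longrightarrow\langle\Omega,q(\mathsf W_1,\dots,\mathsf W_n)\Omega\rangle
\quad\text{in probability.}
\end{equation}

Define $\phi_i^0=\Omega$ and $\phi_i^{k+1}=\sum_js_i(j)\ell_j\phi_j^k$. By induction, $\phi_i^k$ is a unit vector supported on words of length $k$, and for $k\ge1$
\[
\langle\phi_i^k,\phi_j^k\rangle=s_i^\top s_j,\qquad \ell_i^*\phi_i^k=\sqrt{\vartheta_i}\,\phi_i^{k-1}.
\]
For a fixed integer $K\ge1$, put $\phi_i=K^{-1/2}\sum_{k=1}^K\phi_i^k$. Then
\[
\langle\phi_i,\phi_j\rangle=s_i^\top s_j,\qquad
\langle\phi_i,\mathsf W_i\phi_i\rangle=\frac{\vartheta_i}K\|\phi_i^0-\phi_i^K\|^2=\frac{2\vartheta_i}K .
\]
Applied to a word $w$, the operator $\mathsf W_i$ gives $-\sqrt{\vartheta_i}\,\ell_iw$ plus a combination of words no longer than $w$. Induction on length thus provides real polynomials $q_i$ with $\phi_i=q_i(\mathsf W)\Omega$. By \eqref{free}, the matrices $X_i=d^{-1/2}q_i(W)$ satisfy
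\[
\tr X_i^\top X_j\to s_i^\top s_j,\qquad \tr X_i^\top W_iX_i\to2\vartheta_i/K .
\]
With probability tending to one,
\[
W_i\succeq A_i^\top A_i/d\succeq\tfrac12(1-\sqrt{\theta_i})^2(I-P_i),
\]
and hence $\|X_i-P_iX_i\|_F^2=O(1/K)$, with a constant depending only on $\theta$. Using the matrices $f_iP_iX_i$ in \eqref{columns} gives $\rho(L,A)\le\mu(L,\theta)+O(K^{-1/2})$ with probability tending to one. Since $K$ is arbitrary, (i) follows.
\end{proof}

\begin{remark}
Suppose the graph is vertex-transitive and all $\theta_i$ equal a number $\theta$. By convexity, a minimizer in \eqref{mu} may be taken invariant under automorphisms. Its coordinate functions are then translates of one function, and
\[
\mu=\min\{\phi^\top L\phi:\ \phi\in\R^n,\ \|\phi\|=1,\ \phi(1)\ge\sqrt\theta\}.
\]
For the reverse inequality implicit here, take a minimizing $\phi$ invariant under the stabilizer of vertex $1$, and use its translates as the coordinate functions.

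On the complete graph with unit weights, $\phi^\top L\phi=n-(\sum_j\phi(j))^2$. For $\theta\ge1/n$ this gives
\[
\mu=\big(\sqrt{(n-1)\theta}-\sqrt{1-\theta}\big)^2 .
\]
With $\theta=r/n$, this tends to $(\sqrt r-1)^2$ as $n\to\infty$. The rows of the identity matrix, shared equally among the agents, have rate $1$. Thus $\gamma(r)$ is optimal in Theorems \ref{main} and \ref{limit} for every $r\in(1,4]$, even when the competitor is a square nonsingular system on an unweighted graph.
\end{remark}

\begin{remark}
On every connected graph with unit weights, if all $\theta_i$ equal $\theta\ge1/n$, then
\[
\mu\ge\tfrac14(\theta-1/n)^2 .
\]
Indeed, for $\phi\in\R^n$, sum the increments of $\phi^2$ along a simple path from $j$ to a vertex where $\phi^2$ is least. This gives $\phi(j)^2\le\|\phi\|^2/n+2\|\phi\|(\phi^\top L\phi)^{1/2}$. Apply this to the $j$th coordinate function of a minimizer in \eqref{mu}, and sum over $j$. The Cauchy--Schwarz inequality yields $\theta\le1/n+2\sqrt\mu$.
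\end{remark}

\section{Conclusions}

When each agent holds many more than $\log n$ equations, ignorance of an undirected network costs, in the worst case, a storage factor between $\e/(\e-2)$ and $4$. Gaussian equations require exactly $4$, and balanced equations cannot improve on it. We have not decided whether an unbalanced system can do slightly better, nor determined the exact order of the correction in \eqref{size}.

Corollary \ref{given} loses the square of the condition number against a competitor who is free to precondition the equation. A formula like \eqref{mu} which retains all the singular values of $C$ would describe this loss more accurately. Gaussian combinations also destroy sparsity, and it would be useful to know whether combinations of a few rows achieve the same constant.

Finally, the comparison is made through the energy of a gradient flow. It says nothing about directed graphs, or about switching graphs which are connected only over intervals of time and have rate zero at each instant. Whether a constant storage factor suffices in those settings remains open.

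\end{document}
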